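# Optimal Subsampling for Forests of Regression Trees: An Analysis Beyond F-Discrepancy

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A sample with small F-discrepancy reproduces the risk of a regression tree. Here we ask how well the best sample of $N$ points can reproduce the risk of all averages of trees with $K$ leaves. For a smooth loss in dimension $d$, the answer is governed by $r$, the smaller of $d$ and the degree of the loss, so that $r=2$ for the squared loss and $r=d$ for the logistic loss. In the worst case over the data, the optimal weighted subsample has error of exact order $K^{(r+1)/2}(\log N)^{d-1/2}/N$ when $\log N\le K\le N^{(1-\varepsilon)/r}$. When $K\le N\le K^r$ the order is $\sqrt{K/N}$, and random sampling is optimal. The Sobol', Halton and Niederreiter sequences have error at least of order $\min\{1,K^r/N\}$, so they are suboptimal by a power of $K$ and can be much worse than random points.**

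## I. Introduction

Tree models are often trained or tested on a small part of the available data, and one would like to choose that part well. Cervellera, Gaggero and Macciò [1] proposed to choose it by its *F-discrepancy*, the largest error that it makes on the probability of a box. They proved that the gap between the true and the empirical risk of a tree is at most the F-discrepancy times a Hardy–Krause variation, and they recommended low-discrepancy sequences when the inputs can be chosen freely.

In practice trees are averaged, and the loss of an average involves the overlay of several partitions. Two trees with $K$ leaves can already produce $K^2$ cells, and the same overlay appears for a single tree when the unknown target is itself a tree. It is then natural to ask what the best sample for a forest achieves, and whether a small F-discrepancy identifies it.

The discrepancy of a single box is well understood. Every distribution has an $N$-point sample with F-discrepancy $O((\log N)^{d-1/2}/N)$ [2], [3]. The exponent $d-1/2$ was recently proved sharp for two-colorings [4]–[6], and lower bounds for arbitrary quadrature rules are given in [7]. For the squared loss of a forest, adding up such estimates cell by cell gives $K^2(\log N)^{d-1/2}/N$, while random sampling gives $\sqrt{K/N}$. Coresets with relative error for trees on two-dimensional grids are built in [8], and the general link between discrepancy and coresets for learning is developed in [9]. To our knowledge, the optimal rate for forests has not been determined before.

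In this paper that rate is found up to a constant factor, in every fixed dimension and for every smooth loss of degree at least two, in the two ranges given in the abstract. For the squared loss the factor $K^2$ becomes $K^{3/2}$, with no loss in the logarithm, and neither can be improved. We also prove that the classical low-discrepancy sequences do pay the factor $K^2$.

Several tools are borrowed. Repeated halving and the decomposition of boxes into blocks are classical [10]. The principle that a suitable coloring makes the errors on different boxes cancel, beating the Koksma–Hlawka inequality, is due to Bansal and Jiang [11]. Our treatment of non-polynomial losses takes an idea from coin simulation [12]. The lower bound starts from the spectral approach of [13], [14] and does not use [4]–[7].

Section II sets up the problem. Section III contains the upper and lower bounds, Section IV deals with low-discrepancy sequences, and Section V lists what remains open.

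## II. Forests, Subsamples and Overlay Discrepancy

Let $X=[0,1)^d$ with $d\ge2$, and let $Y\subset\mathbb R$ be the set of labels. A tree partitions $X$ recursively by tests $x_j<s$. We denote by $\mathcal T_K$ the set of functions $X\to[-1,1]$ that are constant on the leaves of a tree with at most $K$ leaves, where $K\ge3$. A *sign tree* is an element of $\mathcal T_K$ with values $\pm1$.

The set of *forests* $\mathcal F_K$ is the convex hull of $\mathcal T_K$, with no limit on the number of trees. Rounding the leaf values at random shows that every forest is the expectation of a random sign tree.

The loss $\ell(u,y)$ is assumed to have $2d+5$ continuous derivatives in $u\in[-1,1]$. These derivatives and $\ell$ itself are bounded uniformly in $y$. Let $\deg\ell$ be the supremum over $y$ of the degree of $\ell(\cdot,y)$, a non-polynomial function having infinite degree. We assume $\deg\ell\ge2$ and put
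$$r=\min\{d,\deg\ell\}.$$
With bounded labels, $r=2$ for the squared loss, and $r=d$ for the logistic and exponential losses at any fixed scale.

The positive constants $c,C$ depend only on $d$ and $\ell$ unless stated otherwise. We write $[m]=\{1,\dots,m\}$.

*Definition 1:* Let $P$ be a distribution on $X\times Y$, for instance the empirical distribution of a data set. A *subsample of size $N$* is a probability measure $\hat P$ carried by at most $N$ points of the support of $P$. Its error, and the optimal error, are
$$e(P,\hat P)=\sup_{f\in\mathcal F_K}\Big|\int\ell(f(x),y)\,d(P-\hat P)\Big|,\qquad \mathcal E(N,K)=\sup_P\inf_{\hat P}e(P,\hat P).$$

As in [1], a minimizer of the risk under $\hat P$ has excess risk at most $2e(P,\hat P)$.

*Definition 2:* The *overlay discrepancy* of a signed measure $\nu$ on $X$ is
$$D_{K,r}(\nu)=\sup_{f_1,\dots,f_r\in\mathcal T_K}\Big|\int f_1\cdots f_r\,d\nu\Big|.$$

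Fix a label $y_0$ for which $\phi=\ell(\cdot,y_0)$ is not a polynomial of degree less than $r$. All our lower bounds use data with the constant label $y_0$, and we then identify $P$ and $\hat P$ with measures on $X$.

*Lemma 1:* For such data, $e(P,\hat P)\ge c\,D_{K,r}(P-\hat P)$.

*Proof:* Choose $a\in(-1,1)$ with $\phi^{(r)}(a)\ne0$, and let $\epsilon_1,\dots,\epsilon_r$ be independent uniform signs. For a small $h>0$ we have $|a|+rh\le1$, and the finite difference
$$\delta=\mathbb E\Big[\epsilon_1\cdots\epsilon_r\,\phi\Big(a+h\sum_j\epsilon_j\Big)\Big]$$
is nonzero. For sign trees $f_1,\dots,f_r$,
$$\mathbb E\Big[\epsilon_1\cdots\epsilon_r\,\phi\Big(a+h\sum_j\epsilon_jf_j(x)\Big)\Big]=\delta f_1(x)\cdots f_r(x).$$
The argument of $\phi$ is the average of the $r$ trees $a+rh\epsilon_jf_j$. Now integrate against $P-\hat P$. By multilinearity, sign trees suffice in Definition 2. ∎

The benchmark of random sampling follows from a routine count.

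*Lemma 2:* Sign trees induce at most $\exp(CK\log n)$ patterns on $n\ge2$ points. If $\hat P$ is the empirical measure of $N$ independent draws from $P$, then $\mathbb E\,e(P,\hat P)\le C\sqrt{K/N}$.

*Proof:* Remove the leaves that contain no point. The pattern is then determined by the shape of the tree, the split coordinates, the signs and the number of points in each leaf. Hence there are at most $(8d)^K\sum_{k\le K}\binom nk$ patterns.

This number is below $2^n$ for $n\ge CK$, so the VC dimension is at most $CK$. The Rademacher complexity of the sign trees, and hence of their convex hull, is therefore at most $C\sqrt{K/N}$. Symmetrization and contraction give the claim (see [15]). ∎

## III. Analysis of the Optimal Subsample

### A. Upper bound

We first reduce the loss of an arbitrary forest to functions of a few trees. Write the Chebyshev expansion $\ell(u,y)=\sum_{p\ge0}a_p(y)T_p(u)$. Since $\ell(\cos\theta,y)$ is a periodic function of $\theta$ with $2d+5$ bounded derivatives,
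$$|a_p(y)|\le C(1+p)^{-2d-5}.\tag{1}$$
Only the terms with $p\le\deg\ell$ are present. Put $s_p=\max\{1,p\}$ for $p\le d$, and $s_p=p^4$ for $p>d$.

*Lemma 3:* For each $p\le\deg\ell$ there is $\Phi_p:\{-1,1\}^{s_p}\to[-C,C]$ with the following properties. For every forest $f$, the function $T_p(f)$ is a convex combination of functions $h=\Phi_p(f_1,\dots,f_{s_p})$ of sign trees. Each such $h$ is constant on the cells of a partition of $X$ into at most $s_p^dK^r$ boxes.

*Proof:* Let $s=s_p$. We look for $\Phi_p$ such that $\mathbb E\,\Phi_p(\epsilon_1,\dots,\epsilon_s)=T_p(u)$ for independent signs of mean $u$. For $p\le d$, replace each monomial $u^j$ by $\epsilon_1\cdots\epsilon_j$.

For $p>d$, let $\bar\epsilon$ be the average of the signs, and define $B\pi(u)=\mathbb E\,\pi(\bar\epsilon)$. The operator $B$ maps the polynomials of degree at most $p$ into themselves. Taylor's formula and Markov's inequality for polynomials give, in the sup norm on $[-1,1]$,
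$$\|B\pi-\pi\|\le\frac{\|\pi''\|}{2s}\le\frac{p^4\|\pi\|}{2s}=\frac{\|\pi\|}2.$$
So $\|B^{-1}\|\le2$, and we take $\Phi_p=(B^{-1}T_p)(\bar\epsilon)$.

The first claim follows by letting $f_1,\dots,f_s$ be independent random sign trees with mean $f$. For the second, if $p\le d$ then $s\le r$, and the overlay has at most $K^r$ cells. If $p>d$ then $r=d$, and extending all the cuts gives a grid with at most $(sK)^d$ cells. ∎

*Lemma 4:* Consider $n\ge2$ points of $X$ and an integer $\beta\ge1$, and put $t=(1+\lceil\log_2n\rceil)^{d-1}$. There is a family of at most $tn/\beta$ subsets, called blocks, such that the set of points in any box is a disjoint union of blocks and of at most $2^dt\beta$ further points.

*Proof:* Replace each coordinate by its rank, breaking ties arbitrarily. For each product of dyadic rank intervals in the first $d-1$ coordinates, list its points by their last coordinate. Cut the list into consecutive blocks of $\beta$ points, leaving out the remainder. Every point is in $t$ lists, which gives the count.

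A box splits into at most $2^{d-1}t$ runs of consecutive points of a list. Each run consists of blocks and at most $2\beta$ further points. ∎

We use the partial coloring theorem of Lovett and Meka [16]. Let $v_j\in\mathbb R^n$, $z^0\in[-1,1]^n$ and $\lambda_j\ge0$, with $\sum_je^{-\lambda_j^2/16}\le n/16$. Then some $z\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle z-z^0,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$. This form, with exact signs and countably many constraints, follows from theirs by compactness.

*Lemma 5:* Consider labeled points $(x_i,y_i)$, $i\in[n]$, with $n\ge64$, weights $0\le w_i\le w$, and $z^0\in[-1,1]^n$. There is $z\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $\sum_iw_i(z_i-z_i^0)=0$ and
$$\sup_{f\in\mathcal F_K}\Big|\sum_iw_i(z_i-z^0_i)\,\ell(f(x_i),y_i)\Big|\le Cw\,K^{(r+1)/2}(\log n)^{d-1/2}.$$

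*Proof:* For each $p$, apply Lemma 4 with $\beta_p=128t(1+p)^2$. Impose a constraint with $\lambda=0$ for the vector $(w_i)_i$. Impose one also for the restriction of $(w_ia_p(y_i))_i$ to each block of the $p$-th family. These are at most $1+n/64$ constraints in total.

Let $h$ be one of the functions of Lemma 3 for the index $p$. The points in each of its cells split into blocks and further points. Let $v_h$ be the restriction of $(w_ia_p(y_i)h(x_i))_i$ to the further points of all cells. Under the block constraints,
$$\sum_iw_i(z_i-z_i^0)a_p(y_i)h(x_i)=\langle z-z^0,v_h\rangle.$$
The cells are disjoint, so (1) gives
$$\|v_h\|_2\le Cw(1+p)^{-2d-5}\big(s_p^dK^r\,t\beta_p\big)^{1/2}\le Cw(1+p)^{-2d-4}s_p^{d/2}K^{r/2}\,t.$$

By Lemma 2, the functions $h$ have at most $\exp(Cs_pK\log n)$ distinct restrictions to the points. Choose one $h$ for each restriction, and constrain $v_h$ with $\lambda=C'\sqrt{s_pK\log n}$. For $C'$ large, these constraints contribute at most $2^{-p-1}$ to $\sum_je^{-\lambda_j^2/16}$. The whole sum is then at most $2+n/64\le n/16$, and the theorem applies.

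By Lemma 3, the $p$-th term of the loss of any forest has error at most
$$Cw(1+p)^{-2d-4}s_p^{(d+1)/2}K^{(r+1)/2}(\log n)^{d-1/2}.$$
Since $s_p^{(d+1)/2}\le(1+p)^{2d+2}$, the sum over $p$ converges. ∎

*Theorem 1:* For all $N\ge2$ and $K\ge3$,
$$\mathcal E(N,K)\le C\min\Big\{\sqrt{\frac KN},\ \frac{K^{(r+1)/2}(\log N)^{d-1/2}}N\Big\}.$$
If $N$ equally weighted points are required, with repetitions allowed, the same bound holds with the second term multiplied by $\log N$.

*Proof:* The first term is Lemma 2. For the second we may assume $N\ge128$. By Lemma 2 we may replace $P$ by an equally weighted list of $2^sN\ge N^2$ points, at a cost of at most $C\sqrt K/N$.

Suppose that $n>N$ points currently have positive weights $w_i$. At least $n/2$ of them have $w_i\le2/n$. Apply Lemma 5 to these points with $z^0=0$. After replacing $z$ by $-z$ if needed, at least $n/8$ coordinates equal $-1$.

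The new weights $w_i(1+z_i)$ are nonnegative and keep the total mass, and at most $7n/8$ points survive. The step costs at most $CK^{(r+1)/2}(\log n)^{d-1/2}/n$. Repeat until $n\le N$. The sizes decrease geometrically, so the costs add up to the stated bound.

For equal weights, halve the list exactly $s$ times. To halve $n$ points, start from $z=0$ and apply Lemma 5 repeatedly to the coordinates that are not yet $\pm1$. After at most $\log_2n$ rounds, fewer than $64$ remain. Since $n$ is even, they can be rounded to signs while keeping $\sum_iz_i=0$, at a cost of at most $C/n$. Keep the points with $z_i=1$, and sum the costs as before. ∎

### B. Lower bound

The hard data set consists of many copies of a small configuration, on which every reweighting has a large mean square error on boxes. The next lemma provides that configuration by the method of [13], [14]. A related estimate for random points is in [6].

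*Lemma 6:* For $m\ge C$ there is a nonempty $Q\subset[m]^d$ such that, for all $v\in\mathbb R^Q$,
$$\frac1{m^d}\sum_{z\in[m]^d}\Big(\sum_{x\in Q,\ x\le z}v_x\Big)^2\ge c(\log m)^{2d-2}\,\frac{\|v\|_2^2}{|Q|}.$$

*Proof:* Let $S$ be the $m\times m$ lower triangular matrix of ones. Its singular values are
$$\Big(2\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\ge\frac m{\pi j},\qquad j\in[m].$$
The number $\kappa$ of tuples in $[m]^d$ with $j_1\cdots j_d\le m$ is at least $cm(\log m)^{d-1}$. The corresponding singular values of $S^{\otimes d}$ are at least $m^{d-1}/\pi^d$. Let $\Pi$ be the orthogonal projection onto the span of their right singular vectors.

The restricted invertibility theorem [17] implies that an orthogonal projection of rank $\kappa$ on $\mathbb R^M$ has at least $\lfloor\kappa/4\rfloor$ columns forming a matrix with least singular value at least $\sqrt{\kappa/(4M)}$. Let $Q$ index such columns of $\Pi$. The left side of the claim is
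$$m^{-d}\|S^{\otimes d}v\|_2^2\ge c\,m^{d-2}\|\Pi v\|_2^2\ge c\,\kappa m^{-2}\|v\|_2^2.$$
Since $|Q|\ge\kappa/8$, this is at least $c(\kappa/m)^2\|v\|_2^2/|Q|$. ∎

The copies will be tested with random trees, encoded as follows. Given integers $k,m$, define a random array $\xi$ indexed by $A=[km]\times[m]$. Its $km$ rows are independent. Each row is zero with probability $1-1/m$, and otherwise it has a uniform sign in one uniformly chosen position. In particular $\mathbb E\,\xi_\alpha^2=m^{-2}$.

Part (ii) of the next lemma is a Gaussian-type lower tail, in the spirit of [18]. It needs no assumption on the coefficients.

*Lemma 7:* Let $m\ge C$, and let $(a_\alpha)_{\alpha\in A}$ be vectors in a Euclidean space. Put $Z=\sum_\alpha\xi_\alpha a_\alpha$ and
$$V=\mathbb E\|Z\|^2=\frac k{|A|}\sum_\alpha\|a_\alpha\|^2>0.$$

(i) With probability at least $m^{-3}$, we have $\|Z\|^2\ge V/2$.

(ii) If the $a_\alpha$ are real numbers, then with probability at least $m^{-7}$ we have $Z\ge\frac18\sqrt{V\log m}$.

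*Proof:* The contributions of the rows are independent and symmetric. If $W$ is the sum of the contributions of some rows, then, summing over the indices $\alpha$ in those rows,
$$\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2+m^{-2}\sum_\alpha\|a_\alpha\|^4\le(3+m^2)(\mathbb E\|W\|^2)^2.\tag{2}$$
Part (i) follows from the Paley–Zygmund inequality.

For (ii), rescale so that $V=q:=\log m$. The goal is then $Z\ge q/8$. If some row has variance greater than $1$, it has a coefficient with $|a_\alpha|>\sqrt m\ge q$. That term appears with the right sign, and the sum of the other rows is nonnegative, with probability at least $1/(4m^2)$.

Otherwise, form at least $q/4$ disjoint groups of rows, each with variance in $[1,2]$. The sum $W$ of a group satisfies
$$1\le\mathbb EW^2\le\frac14+\sum_{j\ge0}4^j\,\mathbb P(|W|\ge2^{j-1}).$$
So there is $j\ge0$, depending on the group, with $\mathbb P(W\ge2^{j-1})\ge8^{-j-1}$. By (2) we have $\mathbb EW^4\le8m^2$, and Markov's inequality forces $2^j\le2^{10}m^2$.

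Select groups one at a time, and stop as soon as their values $2^j$ add up to at least $q/4$. Use $j+1\le2^j$ for all selected groups but the last, and $2^j\le2^{10}m^2$ for the last. All of them reach their levels $2^{j-1}$ with probability at least $8^{-q/4}\,2^{-33}m^{-6}$.

Independently, the sum of the remaining rows is nonnegative with probability at least $1/2$. When both events occur, $Z\ge q/8$. Since $8^{-q/4}\ge m^{-0.6}$, the claim follows for large $m$. ∎

*Theorem 2:* If $K\ge C$ and $N\ge CK^r$, there is a data set of at most $5N$ points on which every subsample of size $N$, even with arbitrary real weights, has
$$e(P,\hat P)\ge c\,D_{K,r}(P-\hat P)\ge c'\,\frac{K^{(r+1)/2}}N\,\min\{K,\log(N/K^r)\}^{d-1/2}.$$

*Proof:* Put $k=\lfloor K/(7d)\rfloor$. Let $m$ be the largest integer with
$$m^{5d}\le N/K^r,\qquad (3d+2)\log m\le k.$$
Then $m$ is large, and $\log m\ge c\min\{K,\log(N/K^r)\}$. Take $Q$ from Lemma 6 and set
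$$L=\Big\lceil\frac{4N}{(km)^{r-1}|Q|}\Big\rceil,\qquad M=L(km)^{r-1}|Q|.$$
From $|Q|\le m^d$ and $r\le d$ we get $4N\le M\le5N$ and $L\ge4km^{3d+1}$.

*The data.* Divide the first axis into $L$ equal intervals, which define $L$ *slabs*. Divide each of the axes $2,\dots,r$ into $km$ equal intervals, and leave the other axes whole. Subdivide every resulting cell into a grid of $m^d$ congruent subcells, and put a point at the center of those indexed by $Q$. Let $P$ be uniform on these $M$ points.

Given $\hat P$, put $\nu=M(P-\hat P)$. This measure has mass $1$ at every point that was not selected. Call a slab *good* if at least half of its points were not selected. Since $N\le M/4$, at least $L/2$ slabs are good.

*One box for each good slab.* For a cell and $z\in[m]^d$, the subcells with index at most $z$ form a box $B$. By Lemma 6, in a good slab $i$ the average of $\nu(B)^2$ over all cells and all $z$ is at least
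$$\sigma^2=c(\log m)^{2d-2}.$$
Fix $z_1,z_{r+1},\dots,z_d$, depending on $i$, so that the average over the remaining choices is still at least $\sigma^2$. The fixed values define a box $B_i$ in slab $i$ that is unrestricted in the coordinates $2,\dots,r$.

For $\alpha=(\gamma,z)\in A$, let $J_\alpha$ be the initial fraction $z/m$ of the $\gamma$-th of the $km$ intervals. We have shown that the array
$$a_i(\alpha_2,\dots,\alpha_r)=\nu\big(B_i\cap\{x:\ x_j\in J_{\alpha_j}\text{ for }2\le j\le r\}\big)$$
has mean square at least $\sigma^2$.

*Random trees.* Let $\xi^{(2)},\dots,\xi^{(r)}$ be independent copies of $\xi$, and put
$$g_j(x)=\sum_{\alpha\in A}\xi^{(j)}_\alpha\,\mathbf 1\{x_j\in J_\alpha\},\qquad Z_i=\int_{B_i}g_2\cdots g_r\,d\nu.$$
Thus $Z_i$ is the contraction of $a_i$ with $\xi^{(2)},\dots,\xi^{(r)}$. Apply Lemma 7(i) to the first $r-2$ contractions in turn, using the root mean square of the remaining array as the norm. Each success multiplies the mean square by at least $k/2$.

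Apply Lemma 7(ii) to the last contraction. With probability at least $m^{-3r-1}\ge m^{-3d-1}$,
$$Z_i\ge\tau:=\tfrac18\,\sigma\sqrt{k(k/2)^{r-2}\log m}.$$

Let $G$ be the event that every $\xi^{(j)}$ has at most $3k$ nonzero entries. On $G$, each $g_j$ is a tree with at most $6k+1\le K$ leaves and values in $\{0,\pm1\}$. The number of nonzero entries is binomial with mean $k$, so
$$\mathbb P(G^c)\le de^{-k}\le\tfrac12m^{-3d-1}.$$

*Choice of the slabs.* The expected number of good slabs for which both $G$ and $Z_i\ge\tau$ hold is at least $Lm^{-3d-1}/4\ge k$. Hence there is an outcome in $G$ for which $k$ slabs have $Z_i\ge\tau$.

Let $g_1$ be the indicator of the union of their boxes $B_i$. It is computed by $2k$ cuts on the first axis, followed by $d-r$ cuts for each box. So it has at most $1+dk\le K$ leaves, and
$$D_{K,r}(P-\hat P)\ge\frac1M\int g_1\cdots g_r\,d\nu\ge\frac{k\tau}M\ge c\,\frac{K^{(r+1)/2}(\log m)^{d-1/2}}N.$$
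Lemma 1 completes the proof. ∎

Notice that the errors in different slabs may depend on each other in any way, since only an expectation is used. The extra factor $\sqrt{\log m}$ comes from the freedom of one tree to choose $k$ slabs among many.

### C. The case of large trees

The power of $K$ is already forced by the uniform distribution, for which the points can be placed anywhere.

*Theorem 3:* Let $P$ be uniform on $X$, and let $\hat P$ have at most $N$ atoms, with arbitrary positions and real weights. Then
$$D_{K,r}(P-\hat P)\ge c\min\big\{1,\ \sqrt{K/N},\ K^{(r+1)/2}/N\big\}.$$

*Proof:* Write $\nu=P-\hat P$, $D=D_{K,r}(\nu)$, $k=K-2$ and $L=\lceil4N/k^r\rceil$. Among $L$ equal slabs along the first axis, one contains $n\le N/L\le k^r/4$ atoms. Divide it into $k^r$ congruent cells along the first $r$ axes.

For the $i$-th of the $k$ slices along the first axis, let $a_i$ be the array of the $\nu$-masses of its cells, and let $s_i$ be their sum. Take $f_2,\dots,f_r$ with independent random signs on the intervals of their axes. Let $f_1$ vanish outside the slab and have the best sign on each slice. Iterating Khintchine's inequality gives $\sum_i\|a_i\|_2\le CD$. Taking $f_2=\dots=f_r=1$ instead gives $\sum_i|s_i|\le D$.

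At least $k/2$ slices contain at most $2n/k\le k^{r-1}/2$ atoms. In such a slice the empty cells have total mass at least $1/(2kL)$. Therefore
$$\frac1{2kL}\le|s_i|+\sqrt{2n/k}\,\|a_i\|_2.$$
Summing over these slices yields $1/(4L)\le(1+C\sqrt{n/k})D$.

If $L=1$, this gives $D\ge c\min\{1,\sqrt{k/N}\}$. If $L>1$, then $L\le8N/k^r$ and $n/k\le k^{r-1}$, so $D\ge ck^{(r+1)/2}/N$. ∎

Lemma 1 and Theorems 1–3 together answer the question posed in the introduction.

*Corollary 1:* Fix $\varepsilon>0$. For large $N$, up to factors depending only on $d,\ell,\varepsilon$,
$$\mathcal E(N,K)\asymp\begin{cases}\dfrac{K^{(r+1)/2}(\log N)^{d-1/2}}N,&\log N\le K\le N^{(1-\varepsilon)/r},\\[3mm]\sqrt{K/N},&N^{1/r}\le K\le N.\end{cases}$$
For all $3\le K\le N$, the order is $\min\{\sqrt{K/N},\,K^{(r+1)/2}/N\}$ up to a factor $(\log N)^{d-1/2}$.

Thus, in the worst case, careful selection starts to pay at about $N=K^2$ for the squared loss, but only at about $N=K^d$ for the logistic loss.

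## IV. On the Use of Low-Discrepancy Sequences

We now turn to the sequences recommended in [1]. A *digital net* in a prime base $b$ is a list of $b^\mu$ points indexed by $\mathbb F_b^\mu$, in which every digit of every coordinate is a linear function of the index. The first $N$ points of the Sobol' sequence, and of the Faure and Niederreiter sequences in prime base, lie in such a net with $b^\mu\le bN$. A *nested scrambling*, such as Owen's, permutes the $b$-adic intervals of each length on each axis. The proof below uses the standard duality for digital nets [19].

*Theorem 4:* Let $P$ be uniform on $X$. Let $\hat P$ be a probability measure carried either by the first $N$ Halton points, or by a digital net of at most $bN$ points, with or without nested scrambling. Then
$$e(P,\hat P)\ge c\,D_{K,r}(P-\hat P)\ge c'\min\{1,K^r/N\},$$
where $c'$ also depends on the bases.

*Proof:* We construct a function $\chi(x)=\prod_{j\le r}\chi_j(x_j)$ with $\int\chi\,dP=0$ and $\operatorname{Re}\chi\ge1/2$ at all the points. Each $\chi_j$ will have modulus one and will be constant on $q_j$ equal intervals. For $j\ge2$, let $q_j$ be the largest power of the $j$-th base that does not exceed $K$.

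For a net, let $q_1$ be the least power of $b$ with $q_1\cdots q_r>b^\mu$. The first $\log_bq_j$ digits of the coordinates $j\le r$ are more than $\mu$ linear forms on $\mathbb F_b^\mu$. So a nontrivial linear combination $\Lambda(x)$ of these digits vanishes on the net. Take $\chi=e^{2\pi i\Lambda/b}$. A nested scrambling only permutes the intervals on which each $\chi_j$ is constant.

For Halton points, let $q_1$ be the least power of the first base with $q=q_1\cdots q_r\ge6N$. The interval of length $1/q_j$ that contains the $j$-th coordinate of the $n$-th point corresponds bijectively to $n\bmod q_j$. By the Chinese remainder theorem, $e^{2\pi in/q}$ is a product of characters of these residues, and this defines $\chi$. Its mean is zero, and its real part is at least $1/2$ for $0\le n\le N$.

In both cases $q_1\le C\max\{1,N/K^{r-1}\}$, and
$$\int\big(\tfrac12-\operatorname{Re}\chi\big)\,d(P-\hat P)\ge\tfrac12.$$
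Split $\chi_1$ into $\lceil q_1/(K-2)\rceil$ pieces, each supported on at most $K-2$ consecutive intervals. Separate the real and imaginary parts of all factors. The integrand becomes a sum of at most $C\max\{1,N/K^r\}$ products of $r$ elements of $\mathcal T_K$, and the claim follows. ∎

These sequences have discrepancy $O((\log N)^d/N)$. Hence, up to logarithms, no bound linear in the F-discrepancy can have a coefficient smaller than $K^r$ for $K^r\le N$. The optimal subsample gains a factor $K^{(r-1)/2}$, again up to logarithms. Independent random points are also better than these sequences throughout the range $K\ll N\ll K^{2r-1}$.

*Remark.* The results also apply to the single-tree setting of [1]. Suppose that the inputs, with distribution $F$, are selected before the labels are seen, and that the target $g$ is an unknown element of $\mathcal T_K$. The gap bounded in Lemma 1 of [1] is then, in the worst case,
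$$\sup_{g,f\in\mathcal T_K}\Big|\int(g-f)^2\,d(F-\hat F)\Big|.$$
Since $(g-f)/2$ is a forest, this is at most four times the error $e$ for the loss $u^2$. Since $4gf=(g+f)^2-(g-f)^2$, it is at least $2D_{K,2}(F-\hat F)$. So Corollary 1 and Theorem 4 hold for this quantity with $r=2$.

In this setting the weakness of digital nets affects learning itself. For a base-2 net of $N=2^\mu$ points, take $q_1=q_2=2^{\lceil(\mu+1)/2\rceil}$ in the proof above. Then $\chi_1$ and $\chi_2$ are sign trees with at most $2\sqrt N$ leaves. They agree at every point of the net, yet they differ on half of $X$. Any learner therefore has squared error at least $1/2$ on one of these two noiseless targets. With $N$ random points, by Lemma 2, empirical risk minimization learns every such target with expected squared error $O(N^{-1/4})$.

## V. Conclusions

The optimal accuracy of a subsample for forests has been determined, including the power of the logarithm, in the two ranges of Corollary 1. It depends on the loss only through its degree, capped at the dimension. A small F-discrepancy does not guarantee this accuracy, and the classical sequences miss it by a power of the number of leaves.

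Logarithmic gaps remain for $K<\log N$, for $N$ only slightly larger than $K^r$, and for equal weights. The matching bounds concern the uniform approximation of the risk, and the excess risk of a particular learner may be smaller. Our construction imposes exponentially many constraints, so no claim is made about its running time. An efficient version, and the rate for nonsmooth losses such as the absolute error, are left open.
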